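# TRACKING NON-ISOLATED MINIMIZERS OF ANALYTIC TIME-VARYING PROBLEMS TO ROOT-EXPONENTIAL ACCURACY WITH ONE GRADIENT PER SAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time control of a redundant robot arm leads to an optimization problem whose minimizers form a moving manifold. Existing high-order guarantees for Hessian-free tracking require an isolated minimizer. We remove this requirement with a family of multi-term directions that uses one gradient per sample. We assume that the gradient is analytic in time and space and satisfies an error bound, both uniformly near the minimizers. We also assume a starting point near the minimizers and exact arithmetic. For small sampling period $h$, the direction built from $p$ earlier samples has tracking error $O(h^{p+1})$, and $p$ of order $h^{-1/2}$ gives error $\exp(-c/\sqrt h)$. These bounds hold at all times after a start-up period, the speed of the iterates stays bounded, and nothing depends on the dimension. No deterministic method with one gradient per sample has a dimension-independent guarantee better than $\exp(-C/\sqrt h)$. Finally, we verify the assumptions for a three degrees of freedom (3DOF) motion control model.

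**Mathematics Subject Classification.** 65K05, 90C26, 90C30, 90C60.

**Keywords.** Time-varying optimization, three-term direction, non-isolated minimizers, oracle complexity, motion control.

## 1. Introduction

We study the time-varying model

$$\min f(t,x),\qquad x\in\mathbb R^n,\tag{1.1}$$

where $f:\mathbb R\times\mathbb R^n\to\mathbb R$ is smooth, $g(t,x)=\nabla_xf(t,x)$, and the set $M_t$ of minimizers of $f(t,\cdot)$ is nonempty. The problem is sampled at the times $t_k=kh$. At time $t_k$ a method occupies a point $x_k$, receives the single vector $g_k=g(t_k,x_k)$, and moves to

$$x_{k+1}=x_k+\alpha d_k,\qquad k=0,1,2,\dots.\tag{1.2}$$

Its *tracking error* is $\operatorname{dist}(x_k,M_{t_k})$. Thus the method is judged at every point where it evaluates a gradient, and it cannot return to an earlier objective.

Three-term conjugate gradient (CG) methods use the direction

$$d_k=-g_k+\beta_kd_{k-1}-\theta_ky_{k-1},\qquad y_{k-1}=g_k-g_{k-1}.\tag{1.3}$$

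Salihu *et al.* [13] combine two three-term RMIL directions in order to approach the quality of Newton's direction without second derivatives. They apply the result to the real-time control of a planar arm with three joints. This arm is *redundant*: three unknowns must satisfy two equations, so $M_t$ is a curve and the Hessian is singular at every minimizer. Their analysis concerns a fixed objective. It leaves open how accurately directions made of gradients alone can follow such a moving set.

Much is known when the minimizer is isolated. For strongly convex problems, gradient steps have error $O(h)$ [11]. Predictions that use the inverse Hessian give $O(h^2)$ [14] and higher orders [17]. Hessian-free extrapolation gives any fixed order, as shown by Bastianello *et al.* [1] for a time-invariant Hessian and by Kamijima *et al.* [4] in general. Methods that contain a model of the time variation can even track exactly [2, 15, 16].

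These results do not cover the redundant arm. The high-order theorems of [4], for example, require the correction step to contract toward one trajectory. The Polyak–Łojasiewicz (PL) condition allows non-isolated minimizers, and under it the best bound we know is $O(h^2)$ for the objective value [4]. That bound needs less smoothness than we assume, but it gives only $O(h)$ for the distance.

The difficulty is that the gradient corrects errors across $M_t$ and does nothing about errors along $M_t$. Extrapolation amplifies the latter, and the curvature of $M_t$ converts them into tracking error. A related instability is known for acceleration-based control of redundant arms [10]. We show that this difficulty can be overcome without any loss in the exponent of $h$. Our contributions are the following.

- We introduce multi-term directions that use one gradient per sample. They need no Hessian, no null-space basis and no knowledge of the dimension of $M_t$.
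- Under uniform analyticity and a uniform error bound (Assumption 3.1), and from a start near $M_0$, we prove tracking error $O(h^{p+1})$ for every $p$, and $\exp(-c/\sqrt h)$ when $p$ grows as $h\to0$. The bounds hold at all times after a start-up period. The case $p=1$ is a three-term method.
- We show that $\exp(-\Theta(h^{-1/2}))$ is the best dimension-independent guarantee available to deterministic methods.
- We verify the assumptions for the path of [13] with unit links, and we bound the deviation of the joint velocity from the least-norm velocity.

Section 2 constructs the method and Section 3 analyzes it. Section 4 proves the lower bound, Section 5 treats the robotic model, and Section 6 concludes.

## 2. Multi-term directions and algorithm

Let $z$ be the backward shift, $(zv)_k=v_{k-1}$, and put $g_k=d_k=0$ for $k<0$. For an integer $p\ge1$ and $0<\nu\le\omega<1$, consider

$$(1-(1-\nu)z)^p\,d=-(1-(1-\omega)z)^p\,g.\tag{2.1}$$

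If $\omega=\nu$, this is gradient descent. If $p=1$, it reads

$$d_k=-\omega g_k+(1-\nu)d_{k-1}-(1-\omega)y_{k-1},$$

which has the form (1.3) after $d$ is rescaled. In the language of classical control, (2.1) is a cascade of $p$ lag compensators.

The design rests on three observations. First, a slowly varying gradient is amplified by the *gain* $(\omega/\nu)^p$. If the steps have length $O(h)$, the gradient should therefore have size $h(\nu/\omega)^p$. Second, when $p\omega$ is small, rapid variations are treated almost as in gradient descent, which is stable across $M_t$.

Third, $\nu$ must be positive. The choice $\nu=0$ builds in an exact model of polynomial motion, as in [16]. But for $f=\frac12x_1^2$ on $\mathbb R^2$, the second coordinate then obeys $(1-z)^{p+1}x_2=0$, which has solutions of unbounded speed when $p\ge2$. We take $\nu=ph/\tau$, so that the method forgets its past over a short time $\tau$.

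The analysis needs a very smooth trajectory, so we turn on the gain gradually. Given a final value $\bar\omega\ge\nu$ and a start-up time $T=k_*h$, set

$$\Gamma(t)=\frac{1+e^{t-2T}}{1+(\nu/\bar\omega)^pe^{t-2T}},\qquad
\Gamma_k=\begin{cases}1,&k\le k_*,\\ \Gamma(t_k),&k>k_*,\end{cases}\qquad
\omega_k=\nu\,\Gamma_k^{1/p}.\tag{2.2}$$

Then $\omega_k$ increases from $\nu$ toward $\bar\omega$. Below, $L$ is a bound for the Hessian at the minimizers.

**Algorithm 1: Multi-term tracking method.**

**Step 1:** Choose $x_0$, $p$, $\tau$, $\bar\omega$ and $k_*$. Set $\alpha=1/L$, $\nu=ph/\tau$ and $k=0$.

**Step 2:** Evaluate $g_k=g(t_k,x_k)$, and compute $\omega_k$ from (2.2).

**Step 3:** Compute

$$d_k=-g_k-\sum_{i=1}^p\binom pi\Big((\omega_k-1)^ig_{k-i}+(\nu-1)^id_{k-i}\Big).\tag{2.3}$$

**Step 4:** Set $x_{k+1}=x_k+\alpha d_k$, increase $k$ by one, and return to Step 2.

**Remark 2.1.** Formula (2.3) is (2.1) with $\omega=\omega_k$, so $d_k=-g_k$ for $k\le k_*$. The method stores $2p$ earlier vectors and performs $O(pn)$ operations per sample. All its coefficients are fixed in advance.

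## 3. Convergence analysis

We write $u=(t,x)$ and $u_k=(t_k,x_k)$. Norms are Euclidean or induced by the Euclidean norm.

**Assumption 3.1.** There are constants $0<\mu\le L$ and $r,B>0$ such that the following hold for every $\bar u=(\bar t,\bar x)$ with $\bar x\in M_{\bar t}$.

1. The gradient $g$ extends holomorphically to the complex ball $\|u-\bar u\|<r$, where $\|g\|\le B$. Moreover, $\|\nabla_x^2f(\bar u)\|\le L$.
2. At the real points of this ball,
$$\|g(t,x)\|\ge\mu\operatorname{dist}(x,M_t).\tag{3.1}$$

For smooth functions, the error bound (3.1) is locally equivalent to the PL condition [12]. Convexity is not assumed.

Throughout this section, $C,c,C_0,C_1,\dots$ and $r_1,r_2$ are positive constants that depend only on $\mu,L,r,B$. The values of $C$ and $c$ may change from line to line. We put $\delta=\mu/L$ and impose

$$\tau\le\varepsilon,\qquad \nu=\frac{ph}{\tau}\le\bar\omega\le\frac\varepsilon p,\qquad T\ge2^{12}p\log\frac1h,\qquad \operatorname{dist}(x_0,M_0)\le\varepsilon.\tag{3.2}$$

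Here $\varepsilon\le2^{-11}$ is a sufficiently small constant, chosen after all the others. Conditions (3.2) imply $p^2h\le\varepsilon\tau\le\varepsilon^2$ and $ph\log(1/h)\le\varepsilon$.

The first lemma expresses the tangential part of the gradient as a small analytic multiple of the gradient. Its first assertion is known [12].

**Lemma 3.2.** *Let $\bar x\in M_{\bar t}$, let $H=\nabla_x^2f(\bar u)$, and let $P$ be the orthogonal projector onto $\ker H$. The nonzero eigenvalues of $H$ lie in $[\mu,L]$, so that*

$$\|(I-\alpha H)w\|\le(1-\delta)\|w\|+\|Pw\|,\qquad w\in\mathbb C^n.\tag{3.3}$$

*Moreover, there is a holomorphic matrix function $W$ on $\|u-\bar u\|<r_1$ such that*

$$Pg(u)=W(u)g(u),\qquad W(\bar u)=0,\qquad\|W(u)\|\le C.\tag{3.4}$$

*Proof.* Since $\bar x$ is a minimizer, $H$ is positive semidefinite. Let $Hv=\lambda v$ with $\|v\|=1$ and $\lambda>0$. For small $s>0$, let $x'\in M_{\bar t}$ be nearest to $\bar x+sv$. Then $\|x'-\bar x\|\le2s$ and

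$$0=v^Tg(\bar t,x')=\lambda v^T(x'-\bar x)+O(s^2).$$

Hence $\operatorname{dist}(\bar x+sv,M_{\bar t})\ge s-O(s^2)$. Since $\|g(\bar t,\bar x+sv)\|=\lambda s+O(s^2)$, (3.1) gives $\lambda\ge\mu$.

Next let $u=(t,x)$ be real and close to $\bar u$, and let $x'\in M_t$ be nearest to $x$. By (3.1) and Cauchy's estimates, $\|x-x'\|\le\|g(u)\|/\mu\le C\|u-\bar u\|$. Averaging the Hessian over the segment gives $g(u)=\tilde H(x-x')$ with $\|\tilde H-H\|\le C\|u-\bar u\|$. Since $PH=0$,

$$\|Pg(u)\|\le C\|u-\bar u\|\,\|g(u)\|.$$

Therefore $(I-P)g(u)=0$ implies $g(u)=0$ in a real ball of fixed radius.

Define $\Psi(u)=(t-\bar t,\ P(x-\bar x)+(I-P)g(u))$. Its derivative at $\bar u$ is block triangular with diagonal blocks $1$ and $P+H$, and has an inverse of norm at most $C$. Its second derivative is bounded by $C$ near $\bar u$. By the inverse function theorem, $\Psi$ has a holomorphic local inverse on a ball of fixed radius about $0$. This inverse has derivative bounded by $C$ and maps real points to real points.

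Let $G=Pg\circ\Psi^{-1}$. After the ball is reduced by a fixed factor, $G(s,Pw)=0$ for real $(s,w)$, and hence for complex $(s,w)$. It follows that $G(s,w)=\Lambda(s,w)(I-P)w$, where

$$\Lambda(s,w)=\int_0^1\partial_wG\big(s,Pw+a(I-P)w\big)\,da.$$

Take $W=(\Lambda\circ\Psi)(I-P)$. It vanishes at $\bar u$ because $\Lambda(0,0)=PH(P+H)^{-1}=0$. □

The next lemma makes precise the sense in which (2.1) is close to gradient descent. Put

$$\gamma=1-\frac{\nu}{2p}=1-\frac h{2\tau},\qquad\Big\|\sum_{j\ge0}c_jz^j\Big\|_\gamma=\sum_{j\ge0}|c_j|\gamma^{-j}.$$

**Lemma 3.3.** *For $\nu\le\omega\le\bar\omega$, the function*

$$E_\omega(z)=(1-z)\left[1-\left(\frac{1-(1-\nu)z}{1-(1-\omega)z}\right)^p\right]$$

*satisfies $E_\omega(0)=0$ and $\|E_\omega\|_\gamma\le C\sqrt{p\omega}$.*

*Proof.* Write $q=1-\nu$, $\theta=1-\omega$, $\eta=p\omega$ and $b(z)=(1-qz)/(1-\theta z)$. Let $z=\theta^{-1/2}e^{i\varphi}$ with $|\varphi|\le\pi$, and put $\ell=\omega+|\varphi|$. We have

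$$q|1-\theta z|^2-\theta|1-qz|^2=(q-\theta)(1-q)\ge0.$$

Thus $|b|\le\theta^{-1/2}$, and $|b|^j\le2$ for $j\le p$. Also $|1-\theta z|\ge c\ell$ and $|1-z|\le C\ell$, so $|1-b|\le C\omega/\ell$ and $|b'|\le C\omega/\ell^2$. The periodic function $F(\varphi)=E_\omega(z)$ therefore satisfies

$$|F|\le C\min\{\ell,\eta\},\qquad|F'|\le C\eta/\ell.$$

Let $0<s\le\pi/3$ and $D(\varphi)=|F(\varphi+s)-F(\varphi-s)|$. If $|\varphi|\ge2s$, then $D\le C\min\{\ell,\eta s/\ell\}$. If $|\varphi|<2s$, then $D\le C\min\{\omega,\eta s/\omega\}$ for $s\le\omega$, and $D\le C\min\{s,\eta\}$ for $s>\omega$. In both of the latter cases $D\le C\sqrt{\eta s}$. Consequently,

$$\int_{-\pi}^{\pi}D^2\,d\varphi\le C\big((\eta s)^{3/2}+\eta s^2\big)\le C\eta s^{3/2}.$$

We finish with Bernstein's dyadic argument [18, Chap. VI]. Write $E_\omega=\sum e_jz^j$ and take $s=\pi/(3N)$. Then $\sin(js)\ge\sqrt3/2$ for $N\le j<2N$. Parseval's identity and the Cauchy–Schwarz inequality give

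$$\sum_{N\le j<2N}|e_j|\theta^{-j/2}\le C\sqrt\eta\,N^{-1/4}.$$

Sum over $N=1,2,4,\dots$ and use $\gamma\ge\sqrt\theta$. □

We now set up a calculus for smooth sequences. Its constants must not grow with $p$, because there is no contraction along $M_t$ to compensate for a loss. Define

$$\Delta=1-z,\qquad\dot v=\frac{\Delta v}h,\qquad R_\omega=\frac{1-(1-\omega)z}{\omega}=I+\frac{1-\omega}\omega\Delta,\qquad R=R_\nu.$$

On sequences that are bounded toward the past, $R_\omega$ has the inverse $\omega\sum_{j\ge0}(1-\omega)^jz^j$. Let $\varkappa=(1-1/(2p))^{-1}$, so that $\varkappa^p\le2$. For $\omega\ge\nu$, summing the series and using $\Delta R_\omega^{-1}=\omega(I-zR_\omega^{-1})$ gives

$$\|R_\omega^{-1}\|_\gamma\le\|zR_\omega^{-1}\|_\gamma\le\varkappa,\qquad\|\Delta R_\omega^{-1}\|_\gamma\le2\omega\varkappa.\tag{3.5}$$

Next put

$$J=2^{11}p,\qquad\sigma=\frac{16\nu}J=\frac h{128\tau},\qquad m_s=\frac{s!\,\sigma^s}{(s+1)^2}\,2^{s^2/(2J)}.$$

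Weights of the form $s!/(s+1)^2$ are classical in majorant arguments [6]. The extra factor $2^{s^2/(2J)}$ will absorb the failure of $R^p$ to respect products. Note that $m_0=1$, $\gamma^{-J}\le2$, $Jh\le\tau$, and

$$\frac{s\sigma}4\le\frac{m_s}{m_{s-1}}\le2s\sigma,\qquad1\le s\le J.\tag{3.6}$$

Call $(s,j,l)$ *admissible for $k$* if $s\ge0$, $0\le j\le p$ and $k-J+s+j\le l\le k$. We use three seminorms:

$$[v]_k=\max_{\text{admissible}}\frac{\|(\Delta^sR^jv)_l\|}{m_s},\qquad
\langle v\rangle_k=\max_{0\le s\le J-p}\frac{\|(\Delta^sv)_k\|}{m_s},\qquad
|v|_k=\sup_{l\le k}\gamma^{k-l}\langle v\rangle_l.$$

The first two depend only on $v_{k-J},\dots,v_k$. The third is used for sequences bounded toward the past, and satisfies $|a(z)v|_k\le\|a\|_\gamma|v|_k$.

**Lemma 3.4.** *Let $\nu\le\omega\le\bar\omega$, and let $vw$ denote a termwise bilinear product with $\|v_lw_l\|\le\|v_l\|\|w_l\|$.*

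*(a) We have $\langle R^pv\rangle_k\le[v]_k\le4|R^pv|_k$ and $[v]_k\le h^{-J}\max_{k-J\le l\le k}\|v_l\|$.*

*(b) We have*
$$[vw]_k\le14[v]_k[w]_k,\qquad\langle vw\rangle_k\le28[v]_k|w|_k,\qquad\langle R_\omega^p(vw)\rangle_k\le56[v]_k|R_\omega^pw|_k.$$

*(c) We have $[v]_k\le\|v_k\|+512\tau[\dot v]_k$.*

*(d) Let $\Phi$ be holomorphic with $\|\Phi-\Phi(\bar u)\|\le B'$ on $\|u-\bar u\|<r'$. If $[u-\bar u]_k\le\eta\le r'/100$, then $[\Phi(u)-\Phi(\bar u)]_k\le C'\eta$. If also $[u-\bar u]_{k-1}\le\eta$, then*
$$\big[h^{-1}\Delta\Phi(u)-\Phi'(\bar u)\dot u\big]_k\le C'\eta\,[\dot u]_k.$$
*The constant $C'$ depends only on $B'$ and $r'$.*

*Proof.* (a) The first inequality is immediate. The last follows from $m_s\ge(\sigma/4)^s$, since $8/\sigma\le1/h$ and $2/\nu\le1/h$.

For the middle inequality, let $(s,j,l)$ be admissible and put $e=\max\{0,s-J+p\}$. Then $e\le p-j$, and

$$\Delta^sR_\omega^j=(\Delta R_\omega^{-1})^e\,R_\omega^{-(p-j-e)}\,\Delta^{s-e}R_\omega^p.$$

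By (3.6), $m_i/m_{i-1}\ge2\nu$ for $J-p<i\le J$. Together with (3.5), this gives

$$\|(\Delta^sR_\omega^jv)_l\|\le\gamma^{-J}\varkappa^p(2\omega)^em_{s-e}|R_\omega^pv|_k\le4(\omega/\nu)^em_s|R_\omega^pv|_k.\tag{3.7}$$

Now take $\omega=\nu$.

(b) Direct expansion gives the product rules

$$\Delta(vw)=v\,\Delta w+(\Delta v)(zw),\qquad R_\omega(vw)=(R_\omega v)(R_\omega w)-\frac{1-\omega}{\omega^2}(\Delta v)(\Delta w).$$

Iterating them, we obtain

$$\Delta^sR_\omega^j(vw)=\sum_{a+b=s}\sum_{i=0}^j\binom sa\binom ji\Big(\frac{\omega-1}{\omega^2}\Big)^i\big(\Delta^{a+i}R_\omega^{j-i}v\big)\big(z^a\Delta^{b+i}R_\omega^{j-i}w\big).$$

Evaluate this at $l$, with $(s,j,l)$ admissible. Since $R_\omega$ is a convex combination of $I$ and $R$, the factor containing $v$ has norm at most $m_{a+i}[v]_k$. Hence

$$\|(\Delta^sR_\omega^j(vw))_l\|\le[v]_k\,Q\sum_{a+b=s}\binom sa\sum_{i=0}^j\binom ji\nu^{-2i}m_{a+i}m_{b+i},\tag{3.8}$$

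where

$$Q=\max_{a+b=s,\ i\le j}\Big(\frac\nu\omega\Big)^{2i}\frac{\|(\Delta^{b+i}R_\omega^{j-i}w)_{l-a}\|}{m_{b+i}}.$$

Put $y=ab/J$. For $1\le e\le j$ we have $(a+e)(b+e)\le J(y+e)$, because $s+j\le J$. Also $4\sigma^2Jp/\nu^2=1/2$. By (3.6) and the binomial series, the inner sum in (3.8) is at most

$$m_am_b\sum_{i\ge0}\frac{(y+1)\cdots(y+i)}{i!}\,2^{-i}=2^{y+1}m_am_b.$$

On the other hand,

$$\binom sa m_am_b=2^{-y}\frac{(s+1)^2}{(a+1)^2(b+1)^2}\,m_s,\qquad\sum_{a+b=s}\frac{(s+1)^2}{(a+1)^2(b+1)^2}\le\frac{2\pi^2}3<7.$$

The factors $2^{\pm y}$ cancel, so the right side of (3.8) is at most $14m_s[v]_kQ$.

If $\omega=\nu$, then $Q\le[w]_k$. If $j=0$ and $s\le J-p$, then $Q\le2|w|_k$. If $j=p$ and $s\le J-p$, then (3.7) applies with an exponent $e\le i$ and gives $Q\le4|R_\omega^pw|_k$. These are the three assertions.

(c) For $s\ge1$, use $\Delta^sR^jv=h\Delta^{s-1}R^j\dot v$ and $hm_{s-1}\le512\tau m_s$. For $s=0$, use

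$$R^jv=v+\frac{(1-\nu)h}\nu\sum_{i<j}R^i\dot v,\qquad\|v_l\|\le\|v_k\|+Jh[\dot v]_k,$$

together with $ph/\nu=\tau$ and $Jh\le\tau$.

(d) Put $v=u-\bar u$ and expand $\Phi(u)=\Phi(\bar u)+\sum_{i\ge1}\Phi_i(v,\dots,v)$. By Cauchy's estimates and polarization, the multilinear maps satisfy $\|\Phi_i\|\le B'(3/r')^i$. Repeated use of (b) bounds the $i$th term by $14^{i-1}\|\Phi_i\|\eta^i$, and the first assertion follows.

For the second, $h^{-1}\Delta\Phi_i(v,\dots,v)$ is a sum of $i$ terms of the form $\Phi_i(v,\dots,v,\dot u,zv,\dots,zv)$, and $[zv]_k=[v]_{k-1}$. Apply (b) and sum over $i\ge2$. □

During the start-up, gradient descent produces the required smoothness. The proof uses Cauchy estimates on shrinking domains, as in Neishtadt's averaging theorem [7].

**Lemma 3.5.** *For $k\le k_*$ we have $\operatorname{dist}(x_k,M_{t_k})\le\|g_k\|/\mu$. Moreover, $|h^{-1}R^pg|_{k_*}\le C$.*

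*Proof.* Let $\mathcal G(t,x)=(t+h,\ x-\alpha g(t,x))$, and let $\bar u$ be as in Lemma 3.2. For complex $u$ near $\bar u$,

$$\|g(\mathcal Gu)-(I-\alpha H)g(u)\|\le C\big(\|u-\bar u\|\,\|g(u)\|+h\big).$$

By (3.3) and (3.4), there is $r_2>0$ such that

$$\|g(\mathcal Gu)\|\le(1-\delta/2)\|g(u)\|+Ch\qquad\text{for }\|u-\bar u\|\le r_2.\tag{3.9}$$

Apply (3.9) to the iterates, each time with a nearest minimizer, and apply (3.1) at the new iterate. By induction, for $k\le k_*$,

$$\mu\operatorname{dist}(x_k,M_{t_k})\le\|g_k\|\le(1-\delta/2)^k\|g_0\|+Ch\le C\varepsilon\le\min\{1,\mu r_2/2\}.$$

Let $N=\lceil(2/\delta)\log(1/h)\rceil$, so that $JNh\le C\varepsilon$. There is a constant $C_0$ such that any orbit which starts at a point $u'$ with $\|g(u')\|\le1$ and obeys (3.9) has $\|g\|\le C_0h$ from step $N$ on. Its first $N$ steps have total length at most $C(\|g(u')\|+Nh)$.

Fix $1\le s\le J$, and for $0\le i\le s$ define

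$$\mathcal U_i=\Big\{u\in\mathbb C^{n+1}:\ \|u-\bar u\|\le r_2\Big(1-\frac i{2s}\Big),\ \|g(u)\|\le C_0h\Big\}.$$

Let $u\in\mathcal U_{i+1}$ and $\|u'-u\|\le c/s$. If $c$ and $\varepsilon$ are small, induction on the steps shows that the first $N$ iterates of $u'$ stay within $C(c/s+Nh)\le r_2/(2s)$ of $u$. Thus $\mathcal G^N$ maps the ball of radius $c/s$ about $u$ holomorphically into $\mathcal U_i$.

Define $\psi_0=g$ and $\psi_{i+1}=\psi_i\circ\mathcal G^{N+1}-\psi_i\circ\mathcal G^N$. On $\mathcal U_{i+1}$ we have $\|\mathcal Gu-u\|\le Ch<c/s$. By induction, $\psi_{i+1}$ is holomorphic near $\mathcal U_{i+1}$, and the Schwarz lemma applied to $\psi_i\circ\mathcal G^N$ gives

$$\sup_{\mathcal U_{i+1}}\|\psi_{i+1}\|\le Csh\,\sup_{\mathcal U_i}\|\psi_i\|.$$

For $k\ge N$, the point $u_k$ lies in $\mathcal U_s$ when $\bar u$ corresponds to a nearest minimizer. Also $\psi_s(u_k)=(\Delta^sg)_{k+s(N+1)}$ as long as this index is at most $k_*$. Since $(J+1)(N+1)\le1/h$ and $s^s\le3^ss!$, we conclude that

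$$\|(\Delta^sg)_l\|\le C_0h\,s!\,(C_2h)^s,\qquad0\le s\le J,\quad1/h\le l\le k_*.$$

Expand $R^p$ in powers of $\Delta$ and use $(s+i)!\le2^{s+i}s!\,i!$. For the same $l$ and for $s\le J-p$, this gives

$$\|(\Delta^sR^pg)_l\|\le C_0h\,s!\,(2C_2h)^s\sum_{i=0}^p(2C_2\tau)^i\le2C_0h\,m_s,$$

because $\tau$ is small and $m_s\ge s!\,(\sigma/4)^s$. For $l<1/h$, Lemma 3.4(a) gives $\langle h^{-1}R^pg\rangle_l\le h^{-J-1}$, while $\gamma^{k_*-l}\le e^{-T}\le h^{J+1}$. The two ranges of $l$ together prove the lemma. □

We can now prove the main result. Let $\bar x_k\in M_{t_k}$ be nearest to $x_k$, and put $\bar u_k=(t_k,\bar x_k)$ and $H_k=\nabla_x^2f(\bar u_k)$. Among the velocities that follow $M_t$ from $\bar x_k$, the one of least norm is $-H_k^+\partial_tg(\bar u_k)$, where $H_k^+$ is the pseudoinverse.

**Theorem 3.6.** *Suppose that Assumption 3.1 holds. There are $\varepsilon,C>0$, depending only on $\mu,L,r,B$, such that under (3.2) the iterates of Algorithm 1 satisfy*

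$$\operatorname{dist}(x_k,M_{t_k})\le Ch\Big(\big(\nu/\bar\omega\big)^p+e^{2T-t_k}\Big),\qquad\|x_{k+1}-x_k\|\le Ch\tag{3.10}$$

*whenever $t_k\ge T$. Moreover, whenever $t_k\ge2T$,*

$$\Big\|\frac{x_{k+1}-x_k}h+H_k^+\partial_tg(\bar u_k)\Big\|\le C\Big(\tau+\frac h\tau\Big).\tag{3.11}$$

*Proof.* Put $x_l=x_0$ for $l<0$, and define

$$X=h^{-1}R^pd,\qquad Y^\omega=h^{-1}(\omega/\nu)^pR_\omega^pg.$$

Equations (2.3) and (1.2) become

$$X_l=-(Y^{\omega_l})_l,\qquad(R^p\dot u)_{l+1}=(1,\alpha X_l).\tag{3.12}$$

Fix $C_1\ge2B/(r\delta)$, at least as large as the constant in Lemma 3.5. We prove by induction that, for $k\ge k_*$,

$$|Y^{\omega_k}|_k\le C_1,\qquad|X|_{k-1}\le2C_1,\qquad\operatorname{dist}(x_k,M_{t_k})\le\|g_k\|/\mu.\tag{3.13}$$

Lemma 3.5 gives the case $k=k_*$. Assume (3.13), and abbreviate $\omega=\omega_k$, $Y=Y^{\omega_k}$, $\bar u=\bar u_k$ and $H=H_k$. Let $P$ and $W$ be as in Lemma 3.2. Since $g=h\Gamma_k^{-1}R_\omega^{-p}Y$, (3.5) gives

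$$\|g_k\|\le2C_1h/\Gamma_k,\qquad\|(\Delta g)_k\|\le2C_1h\,m_1.\tag{3.14}$$

**I. The change of gain is a small perturbation.** Put $\xi_l=\omega_l/\omega-1$ and $S=zR_\omega^{-1}$. Then

$$Y^{\omega_l}=(I+\xi_lS)^pY.\tag{3.15}$$

The function $\log\Gamma$ is holomorphic for $|\operatorname{Im}t|<\pi/2$, where its derivative has modulus at most $2$. By Lemma 3.4(c) and (d), the sequence $l\mapsto\log\Gamma(t_l)-\log\Gamma(t_k)$ has seminorm $[\,\cdot\,]_k\le C\tau$.

Replacing $\Gamma(t_l)$ by $\Gamma_l$ changes each logarithm by at most $e^{-T}\le h^{J+1}$. By Lemma 3.4(a), this changes the seminorm by at most $2h\le\tau$. Dividing by $p$ and exponentiating, we get $[\xi]_k\le C\tau/p$ from Lemma 3.4(b). Now (3.12), (3.15), (3.5) and Lemma 3.4(b) yield

$$\langle X+Y\rangle_k\le\sum_{i=1}^p\binom pi\langle\xi^iS^iY\rangle_k\le4C_1\big((1+14[\xi]_k)^p-1\big)\le C\tau.\tag{3.16}$$

For small $\varepsilon$, it follows that $\langle X\rangle_k\le2C_1$, and hence $|X|_k\le2C_1$.

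**II. The new iterate is smooth.** By (3.12) and Lemma 3.4(a), both $[\dot u]_k$ and $[\dot u]_{k+1}$ are at most $4(1+2\alpha C_1)$. By (3.13) and (3.14), $\|u_k-\bar u\|\le Ch$. Lemma 3.4(c) then gives

$$\|x_{k+1}-x_k\|\le Ch,\qquad[u-\bar u]_k\le C\tau,\qquad[u-\bar u]_{k+1}\le C\tau.$$

In particular, (3.1) applies at $u_{k+1}$. This is the third inequality of (3.13) for $k+1$.

Lemma 3.4(d) gives $[W(u)]_k\le C\tau$. Since $Pg_l=W(u_l)g_l$ for $k-J\le l\le k$, the last inequality of Lemma 3.4(b) gives

$$\langle PY\rangle_k\le56\,[W(u)]_k\,|Y|_k\le C\tau.\tag{3.17}$$

The second assertion of Lemma 3.4(d), applied to $g$ and combined with (3.12), gives

$$h^{-1}\Delta R^pg=\partial_tg(\bar u)+\alpha HzX+\varrho,\qquad\langle\varrho\rangle_{k+1}\le C\tau.\tag{3.18}$$

**III. Contraction.** The left side of (3.18) equals $(1-z-E_\omega)Y$. Therefore

$$Y=z(I-\alpha H)Y+\alpha Hz(X+Y)+E_\omega Y+\partial_tg(\bar u)+\varrho.$$

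Because $E_\omega(0)=0$, we have $\langle E_\omega Y\rangle_{k+1}\le\|E_\omega\|_\gamma|Y|_k$. Also $\|\partial_tg(\bar u)\|\le B/r\le\delta C_1/2$. From (3.3), Lemma 3.3 and (3.16)–(3.18), we obtain, for small $\varepsilon$,

$$\langle Y\rangle_{k+1}\le(1-\delta)C_1+\frac{\delta C_1}2+C\sqrt\varepsilon\le\Big(1-\frac\delta4\Big)C_1\le\gamma C_1.$$

Hence $|Y|_{k+1}\le\gamma C_1$. By (2.2), $0\le\log(\Gamma_{k+1}/\Gamma_k)\le2h$. Since $\|S\|_\gamma\le2$, (3.15) gives

$$|Y^{\omega_{k+1}}|_{k+1}\le(1+2\xi_{k+1})^p\gamma C_1\le e^{4h-h/(2\tau)}C_1\le C_1.$$

This completes the induction. Estimate (3.10) follows from (3.13), (3.14), Step II and the inequality $1/\Gamma_k\le(\nu/\bar\omega)^p+e^{2T-t_k}$.

**IV. The velocity.** Let $P_l$ be the projector onto $\ker H_l$. For $l\ge k_*$, (3.16) and (3.17) give $\|P_lX_l\|\le C\tau$. The identity $P_l(I-P_{l+1})=P_l(H_{l+1}-H_l)H_{l+1}^+$ and its counterpart with the indices exchanged give

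$$\|P_{l+1}-P_l\|\le2\|H_{l+1}-H_l\|/\mu\le Ch.$$

Write $R^{-p}=\sum_jc_jz^j$. Then $c_j\ge0$, $\sum c_j=1$, $\sum jc_j\le\tau/h$ and $\sum c_j\gamma^{-j}\le2$. We have $\dot x_{k+1}=\alpha\sum_jc_jX_{k-j}$. The terms with $k-j<k_*$ are controlled by $|X|_{k_*-1}\le2C_1$. For $t_k\ge2T$, it follows that

$$\|P_k\dot x_{k+1}\|\le C\sum_{j\le k-k_*}c_j(\tau+jh)+C\gamma^{k-k_*}\le C\tau.$$

Finally, Taylor's formula and the second bound of (3.14) at index $k+1$ give

$$\|\partial_tg(\bar u_k)+H_k\dot x_{k+1}\|\le Cm_1+Ch\le Ch/\tau.$$

Multiplying by $H_k^+$ and adding the bound for $P_k\dot x_{k+1}$ proves (3.11). □

**Corollary 3.7.** *Suppose that Assumption 3.1 holds and $\operatorname{dist}(x_0,M_0)\le\varepsilon$. Take $\tau=\varepsilon$, $\bar\omega=\varepsilon/p$ and the smallest $k_*$ allowed by (3.2).*

*(a) If $p^2h\le\varepsilon^2$, then for all $t_k\ge3T$,*
$$\operatorname{dist}(x_k,M_{t_k})\le Ch\,\big(p^2h/\varepsilon^2\big)^p.$$

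*(b) Let $p=\lfloor\varepsilon/(2\sqrt h)\rfloor$. Then $T=O(h^{-1/2}\log(1/h))$, and for all sufficiently small $h$ and all $t_k\ge3T$,*
$$\operatorname{dist}(x_k,M_{t_k})\le\exp\big(-\varepsilon/(2\sqrt h)\big).$$

*Proof.* We have $\nu/\bar\omega=p^2h/\varepsilon^2$ and $e^{-T}\le h^p$, so (a) follows from (3.10). With the choice of $p$ in (b), the bound in (a) is at most $Ch\,4^{-p}$. □

## 4. Comparison with other first-order methods

We now compare Algorithm 1 with every *deterministic method*. By this we mean any rule that starts at $x_0=0$ and, for given $h$ and $n$, determines $x_{k+1}$ from $g_0,\dots,g_k$. Memory and arithmetic are unrestricted. The proof adapts the resisting oracle of Nemirovski and Yudin [8] and Nesterov's chain quadratic [9], with one chain for each frequency of the motion.

**Theorem 4.1.** *Let $0<\mu<L$, $0<h<1/4$ and $T'\ge1$, and put $\rho=(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$. For every deterministic method there is a strongly convex quadratic problem in dimension $n=5\lceil T'/h\rceil$ that satisfies Assumption 3.1 with $r=1$ and $B=3L$, has $M_0=\{0\}$, and gives*

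$$\sup_{t_k\ge T'}\operatorname{dist}(x_k,M_{t_k})\ge\frac{1-\rho}2\big(\rho^2e^{-2\pi}\big)^{1/\sqrt h}.$$

*Proof.* Put $N=\lceil T'/h\rceil$ and $m=\lceil N\sqrt h\rceil$, so that $m\le2N\sqrt h<N$. With coordinate vectors $e_j$, define

$$b(t)=\beta\sum_{j=1}^m\sin\Big(\frac{\pi jt}{Nh}\Big)e_j,\qquad\beta=\frac{1-\rho}{\sqrt m}\,e^{-2\pi/\sqrt h},$$

$$f(t,x)=\frac{(\sqrt L+\sqrt\mu)^2}8\,\big\|(I-\rho U)x-b(t)\big\|^2,$$

where $U$ is a matrix with $\|U\|\le1$, constructed below. The Hessian has its spectrum in $[\mu,L]$. The minimizer $a(t)=(I-\rho U)^{-1}b(t)$ vanishes at $t=0$ and has norm at most $1$ for $|\operatorname{Im}t|\le1$. Hence Assumption 3.1 holds.

**I. Construction of $U$.** We maintain orthogonal subspaces $S_k$ and $F_k$, starting with $S_0=\{0\}$ and $F_0=\operatorname{span}(e_1,\dots,e_m)$. Suppose that the method has produced $x_k$, with $k<2N$. Choose a unit vector $w_k\in F_k$ such that the projection of $x_k$ onto $F_k$ is a multiple of $w_k$. Choose a unit vector $v_k$ orthogonal to $S_k$, $F_k$ and $x_k$. Set

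$$S_{k+1}=S_k+\operatorname{span}(w_k,x_k),\qquad F_{k+1}=(F_k\cap w_k^\perp)+\operatorname{span}(v_k).$$

These subspaces are orthogonal, and $\dim F_{k+1}=m$. The spaces $S_k+F_k$ increase and have dimension at most $m+2k$, so $v_k$ exists. Each of the families $(v_k)$ and $(w_k)$ is orthonormal. Thus $U=\sum_{k<2N}v_kw_k^T$ has norm $1$.

For $l>k$, the vector $w_l$ is orthogonal to $x_k$. The vector $v_l$ is orthogonal to $(I-\rho U)x_k-b(t_k)$, which lies in $S_{k+1}+F_{k+1}$. Therefore $g_k$ depends only on vectors already chosen, and the construction is consistent with a run of the method on $f$.

**II. The part of the minimizer that remains hidden.** Let $b\in F_0$ and $a=b+\rho Ua$, and let $a^k$ be the projection of $a$ onto $F_k$. Every $v_k$ is orthogonal to $F_0$. Hence $a^0=b$ and $v_k^Ta=\rho w_k^Ta$, which gives

$$a^{k+1}=(I-w_kw_k^T+\rho v_kw_k^T)\,a^k.$$

This map from $F_k$ to $F_{k+1}$ has singular values $1,\dots,1,\rho$. The singular values of $\Theta:b\mapsto a^{2N}$ therefore have product $\rho^{2N}$. The arithmetic–geometric mean inequality gives $\sum_j\|\Theta e_j\|^2\ge m\rho^{4N/m}$.

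Every $x_k$ with $k<2N$ is orthogonal to $F_{2N}$, so $\|x_k-a(t_k)\|\ge\|\Theta b(t_k)\|$. By the discrete orthogonality of the sines,

$$\frac1N\sum_{k=N}^{2N-1}\|x_k-a(t_k)\|^2\ge\frac{\beta^2}2\sum_{j=1}^m\|\Theta e_j\|^2\ge\frac{(1-\rho)^2}2\,e^{-4\pi/\sqrt h}\rho^{4/\sqrt h}.$$

At least one term is as large as this average. □

**Remark 4.2.** Fix $\mu<L$, $r=1$ and $B=3L$. Consider error guarantees that hold in every dimension after a common start-up time, which may depend arbitrarily on $h$. By Corollary 3.7 and Theorem 4.1, the best such guarantee for deterministic methods is $\exp(-\Theta(h^{-1/2}))$. The lower bound already holds for isolated minimizers. Redundancy can therefore change only the constant in the exponent.

## 5. Application to the real-time 3DOF robotic model

Let $x\in\mathbb R^3$ be the joint angles of a planar arm with link lengths $a_1,a_2,a_3>0$. The model of [13] is (1.1) with $f(t,x)=\frac12\|G(x)-b(t)\|^2$, where

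$$G(x)=\sum_{i=1}^3a_i\begin{bmatrix}\cos(x_1+\dots+x_i)\\ \sin(x_1+\dots+x_i)\end{bmatrix},\qquad
b(t)=\begin{bmatrix}1.5+0.4\sin(\pi t/5)\\ \frac{\sqrt3}2+0.4\sin(\pi t/5+\pi/3)\end{bmatrix}.\tag{5.1}$$

**Theorem 5.1.** *Let $b$ be any periodic real-analytic path that is reachable and avoids the circles about the origin of radii $|a_1\pm a_2\pm a_3|$. Then Assumption 3.1 holds, and the least-norm velocity in (3.11) is $G'(\bar x_k)^+b'(t_k)$. For unit links, the path in (5.1) satisfies these hypotheses.*

*Proof.* Let $\ell_1,\ell_2,\ell_3$ be the three summands of $G(x)$. The columns of $G'(x)$ are $\ell_1+\ell_2+\ell_3$, $\ell_2+\ell_3$ and $\ell_3$, each rotated by a right angle. The rank is less than two only if all the links are parallel, and in that case $\|G(x)\|$ is one of the excluded radii.

The set $\{(t,x):G(x)=b(t)\}$ is compact modulo the periods. Hence both singular values of $G'$ are at least some $s_0>0$ in a uniform neighborhood of this set. There $\|g\|\ge s_0\|G(x)-b(t)\|$.

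Let $(t,x)$ lie in a smaller uniform neighborhood. The solution of

$$y'(s)=-G'(y(s))^+\big(G(x)-b(t)\big),\qquad y(0)=x,$$

stays in the first neighborhood and reaches $M_t$ at $s=1$. Its length is at most $\|G(x)-b(t)\|/s_0$. This proves (3.1) with $\mu=s_0^2$. The first part of Assumption 3.1 follows from analyticity and periodicity.

At a minimizer, $H=G'^TG'$ and $\partial_tg=-G'^Tb'$, so $-H^+\partial_tg=G'^+b'$. Finally, unit links reach every point of norm at most $3$, and the excluded radii are $1$ and $3$. The path in (5.1) satisfies $\big|\|b(t)\|-\sqrt3\big|\le0.4\sqrt2$, so $1<\|b(t)\|<3$. □

Consequently, from a posture near $M_0$ and for small $h$, the end effector eventually follows the path with error $\exp(-c/\sqrt h)$ at every sample, with bounded joint speeds. The three-term case $p=1$ already has error $O(h^2)$.

One may also fix $p$ and take $\tau=\sqrt h$ and $\bar\omega=\varepsilon/p$. The error is then $O(h^{1+p/2})$, and the joint velocity is within $O(\sqrt h)$ of classical pseudoinverse control [5], although no pseudoinverse is computed.

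## 6. Conclusion

For uniformly analytic problems with a uniform error bound, one gradient per sample suffices to follow a moving manifold of minimizers with error $\exp(-c/\sqrt h)$, from a nearby start and at all times after a start-up period. Up to the constant in the exponent, this is optimal among dimension-independent guarantees for deterministic methods. The result covers the redundant arm that motivated the question.

The analysis has practical limits. It assumes exact arithmetic, the parameters depend on the constants in Assumption 3.1, and the numerical constants and start-up time are large. We report no experiments and make no claim about the particular sampling period used in [13]. The lower bound uses a dimension that grows as $h\to0$, so it does not exclude better methods in a fixed dimension. Stability under gradient noise and the sharp dependence of the exponent on $L/\mu$ remain open for non-isolated minimizers.

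## References

[1] N. Bastianello, R. Carli and A. Simonetto, Extrapolation-based prediction-correction methods for time-varying convex optimization. *Signal Process.* **210** (2023) 109089.

[2] N. Bastianello, R. Carli and S. Zampieri, Internal model-based online optimization. *IEEE Trans. Autom. Control* **69** (2024) 689–696.

[3] R. Fletcher, Practical Methods of Optimization. Wiley, Chichester (1987).

[4] T. Kamijima, N. Marumo and A. Takeda, A simple yet highly accurate prediction-correction algorithm for time-varying optimization. Preprint arXiv:2504.05798 (2025).

[5] C.A. Klein and C.-H. Huang, Review of pseudoinverse control for use with kinematically redundant manipulators. *IEEE Trans. Syst. Man Cybern.* **13** (1983) 245–250.

[6] P.D. Lax, Nonlinear hyperbolic equations. *Commun. Pure Appl. Math.* **6** (1953) 231–258.

[7] A.I. Neishtadt, The separation of motions in systems with rapidly rotating phase. *J. Appl. Math. Mech.* **48** (1984) 133–139.

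[8] A.S. Nemirovski and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983).

[9] Y. Nesterov, Lectures on Convex Optimization. Springer, Cham (2018).

[10] K.A. O'Neil, Divergence of linear acceleration-based redundancy resolution schemes. *IEEE Trans. Robot. Autom.* **18** (2002) 625–631.

[11] A.Y. Popkov, Gradient methods for nonstationary unconstrained optimization problems. *Autom. Remote Control* **66** (2005) 883–891.

[12] Q. Rebjock and N. Boumal, Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. *Math. Program.* **213** (2025) 151–199.

[13] N. Salihu, P. Kumam, S. Salihu and T. Seangwattana, Some three-term RMIL conjugate gradient methods with descent property for solving optimization problems with application. *RAIRO-Oper. Res.* **60** (2026) 1269–1286.

[14] A. Simonetto, A. Mokhtari, A. Koppel, G. Leus and A. Ribeiro, A class of prediction-correction methods for time-varying convex optimization. *IEEE Trans. Signal Process.* **64** (2016) 4576–4591.

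[15] B. Van Scoy and G. Bianchin, Temporal variabilities limit convergence rates in gradient-based online optimization. Preprint arXiv:2510.12512 (2025).

[16] A.X. Wu, I.R. Petersen and I. Shames, A fundamental convergence rate bound for gradient based online optimization algorithms with exact tracking. Preprint arXiv:2508.21335 (2025).

[17] Y. Zhang, L. He, C. Hu, J. Guo, J. Li and Y. Shi, General four-step discrete-time zeroing and derivative dynamics applied to time-varying nonlinear optimization. *J. Comput. Appl. Math.* **347** (2019) 314–329.

[18] A. Zygmund, Trigonometric Series. Cambridge University Press, Cambridge (1959).
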